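# A Short Proof of the Convergence Bound for Differentially Private Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In DP-Ditto, each client trains a personalized model under the guidance of a global model perturbed for differential privacy (DP). The main theorem of Zhao *et al.* bounds the mean-square error of the personalized models after $T$ aggregations. This paper gives a shorter, self-contained proof. The global update is a nonexpansive map plus noise. The personalized update can be regrouped so that the global error enters through a single inner product. Each observation yields a recursion after one square is expanded, and one summation covers both cases of the theorem. The resulting bound has smaller constants and permits model clipping that is inactive at the optimum. The proof also avoids a step of the original argument that is invalid for weighting coefficients between zero and one. Scalar examples show that the conditions used implicitly in the original proof cannot be omitted.

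**Index Terms**—Personalized federated learning, differential privacy, convergence, model clipping.

## I. Introduction

Personalized federated learning (PFL) combines federated learning (FL) of a shared model with personalized learning (PL) of one model per client. Ditto [2] couples the two through a quadratic penalty that draws each personalized model toward the global model. If the clients perturb their uploads to obtain differential privacy (DP), the same penalty passes the noise on to the personalized models.

Zhao *et al.* [1] named this scheme DP-Ditto and quantified the effect in a convergence upper bound [1, Theorem 1]. That bound is their main theorem and the objective from which they select the number of aggregations. Their fairness results concern a separate linear regression model and are not considered here.

The proof in [1] passes between distances and loss values. It also compares the personalized gradients at the noisy and optimal global models, which creates cross terms that must be estimated separately. This paper shows that neither step is needed. Our contributions are the following.

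- We prove [1, Theorem 1] from two recursions on squared distances. The only results cited in the proof are textbook properties of convex functions and projections.
- The bound improves at no extra cost. The factors $1+\lambda^2$ and $1+2\eta_{\rm L}$ disappear, and the DP term is further divided by the condition number $L/\mu$.
- We state the three conditions on which the original proof relies implicitly, one of them in a weaker form. We show that the theorem is false if any one is omitted.

Section II discusses earlier work, and Section III recalls the algorithm. Section IV states the results and compares the two proofs. Section V gives the examples, and Section VI concludes. The theorem is proved in Appendices A–C.

## II. Related Work

### A. Personalization

Li *et al.* [2] introduced Ditto and proved that its personalized models inherit the convergence rate of the global model. The proof in [1] adapts their analysis to DP noise and constant learning rates, and is the only proof of the DP-Ditto bound that we know. From these two works we keep the plan of inserting a global error bound into a personalized recursion. We also keep their use of a gradient bound to control the distance to the local optimum.

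A companion paper [3] treats wireless PFL with quantization and channel errors. It measures the FL error by the distance to the optimum, as we do.

### B. Privacy

Wei *et al.* [4] analyzed FL with clipped and perturbed local models. The FL recursion in [1] is derived from one of their loss inequalities. Zhang *et al.* [5] showed that model clipping can prevent convergence to the optimum, and our third example uses their mechanism. In treating clipped model differences, they also used the fact that the optimum remains stationary if clipping is inactive there.

### C. Inexact Gradient Methods

The contraction property of a gradient step is classical [6]. Combining it with a sum of propagated errors is a standard way to analyze inexact gradient methods; see, e.g., Schmidt *et al.* [7]. Lemma 1 and Corollary 1 below follow this pattern. The step specific to this paper is the regrouping (9), which does not require the PL rate to be small relative to $1/L$.

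## III. Framework of PFL

### A. PFL

There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$. Let $u_n^*$ minimize $F_n$, and let $\omega^*$ minimize $F=\frac1N\sum_nF_n$. Fix a weighting coefficient $\lambda\in[0,2]$ and write $a=1-\lambda/2$. The optimal personalized model $\varpi_n^*$ minimizes

$$f_n(\varpi)=aF_n(\varpi)+\tfrac\lambda2\|\varpi-\omega^*\|^2,$$

and therefore satisfies

$$a\nabla F_n(\varpi_n^*)=\lambda(\omega^*-\varpi_n^*).\tag{1}$$

### B. FL With DP

Let $\eta_{\rm G},\eta_{\rm L}>0$ be the FL and PL learning rates. The local training step and the clipping step are

$$U_n(x)=x-\eta_{\rm G}\nabla F_n(x),\qquad P(x)=x/\max(1,\|x\|/C).$$

From given $\omega^0$ and $\varpi_n^0$, DP-Ditto computes, for $t=0,\dots,T-1$,

$$\omega^{t+1}=\frac1N\sum_{n=1}^N P\big(U_n(\omega^t)\big)+\frac{z^{t+1}}N,\tag{2}$$

$$\varpi_n^{t+1}=\varpi_n^t-\eta_{\rm L}\big(a\nabla F_n(\varpi_n^t)+\lambda(\varpi_n^t-\omega^t)\big).\tag{3}$$

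The aggregate noise $z^{t+1}\sim\mathcal N(0,\sigma_z^2I_d)$ is independent of the past. We omit the tildes that mark noisy iterates in [1].

For sensitivity $\Delta s$ and privacy budget $(\epsilon,\delta)$, the choice in [1] is $\sigma_z^2=2T\Delta s^2\ln(1/\delta)/\epsilon^2$. Our analysis holds for any given $\sigma_z$. We write $C=\infty$ when the clipping step is skipped.

Fix a client $n$, and denote the FL and PL errors by

$$r^t=\omega^t-\omega^*,\qquad e^t=\varpi_n^t-\varpi_n^*.$$

Table I lists the constants, all defined as in [1].

**TABLE I. Notation and definitions**

| Notation | Definition |
|---|---|
| $\varepsilon_{\rm G}$ | $1-2\mu\eta_{\rm G}+\mu L\eta_{\rm G}^2$ |
| $\varepsilon_{\rm L}$ | $1-\eta_{\rm L}(a\mu+\lambda)+\eta_{\rm L}$ |
| $G$ | $\big(aG_0+\lambda(G_0/\mu+M)\big)^2$ |
| $\varphi_{\rm L}$ | $dL\sigma_z^2/(2TN^2)$ |
| $\Psi_1$ | $F(\omega^0)-F(\omega^*)$ |
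| $\Psi_2$ | $\Vert\varpi_n^0-\varpi_n^*\Vert^2$ |

## IV. Convergence of Privacy-Preserving PFL

The first assumption is the one stated in [1].

**Assumption 1.** For every client $n$:

- $F_n$ is $\mu$-strongly convex and $L$-smooth;
- $\eta_{\rm G}\le 2/L$ and $a\mu+\lambda>1$, the latter being written $\mu>\frac{2-2\lambda}{2-\lambda}$ in [1];
- $\mathbb E\|\nabla F_n(\omega^t)\|^2\le G_0^2$ for $0\le t\le T$;
- $\|u_n^*-\omega^*\|\le M$.

The second records how the proof in [1] reads these hypotheses.

**Assumption 2.** For every client $n$:

- (a) the gradient bound also covers the personalized iterates, i.e., $\mathbb E\|\nabla F_n(\varpi_n^t)\|^2\le G_0^2$ for $0\le t\le T$;
- (b) $\varepsilon_{\rm L}\ge0$;
- (c) $\|U_n(\omega^*)\|\le C$, where $C=\infty$ is allowed.

Condition (a) is used in [1, Appendix A] to bound $\mathbb E\|\varpi_n^t-u_n^*\|^2$. Condition (b) is used in [1, Appendix C], where inequalities are multiplied by powers of $\varepsilon_{\rm L}$. The argument in [1, Appendix B] starts from the descent inequality for an unclipped step, which is the case $C=\infty$ of (c). Section V shows that none of the three can be omitted.

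We use the following standard facts [6, Sec. 2.1]. For all $x,y$, with $D=\nabla F_n(x)-\nabla F_n(y)$,

$$\langle D,x-y\rangle\ge\mu\|x-y\|^2,\tag{4}$$

$$\|D\|^2\le L\langle D,x-y\rangle,\tag{5}$$

$$\|x-\omega^*\|^2\le\tfrac2\mu\big(F(x)-F(\omega^*)\big).\tag{6}$$

The map $P$ is the projection onto a ball, so it is 1-Lipschitz. Since $\mu\le L$, we also have $\varepsilon_{\rm G}\ge(1-\mu\eta_{\rm G})^2\ge0$.

### A. Convergence Analysis

#### 1) Convergence of FL

The noiseless part of (2) fixes $\omega^*$ and multiplies squared distances by at most $\varepsilon_{\rm G}$. This gives the first recursion.

**Lemma 1.** *Under Assumptions 1 and 2(c), for $0\le t<T$,*

$$\mathbb E\|r^{t+1}\|^2\le\varepsilon_{\rm G}\,\mathbb E\|r^t\|^2+\frac{2\varphi_{\rm L}T}{L}.\tag{7}$$

*Proof:* Given in Appendix A.

#### 2) Convergence of PL

**Lemma 2.** *Under Assumptions 1 and 2, for $0\le t<T$,*

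$$\mathbb E\|e^{t+1}\|^2\le\varepsilon_{\rm L}\,\mathbb E\|e^t\|^2+\eta_{\rm L}^2G+\eta_{\rm L}\lambda^2\,\mathbb E\|r^t\|^2.\tag{8}$$

*Proof:* Given in Appendix B.

The idea is to take the linear term $\lambda e^t$ out of the update direction in (3):

$$e^{t+1}=(1-\eta_{\rm L}\lambda)e^t-\eta_{\rm L}h^t,\qquad h^t=a\nabla F_n(\varpi_n^t)+\lambda(\varpi_n^*-\omega^t).\tag{9}$$

Although $h^t$ contains the noisy global model, it satisfies $\mathbb E\|h^t\|^2\le G$ by the triangle inequality. Its square therefore never has to be expanded.

To combine the lemmas, define the following sums over integers $i,j\ge0$, with $0^0=1$ and empty sums equal to zero:

$$A_T=\sum_{i\le T-1}\varepsilon_{\rm L}^i,\qquad B_T=\sum_{i+j=T-1}\varepsilon_{\rm L}^i\varepsilon_{\rm G}^j,\qquad K_T=\sum_{i+j\le T-2}\varepsilon_{\rm L}^i\varepsilon_{\rm G}^j.$$

**Theorem 1.** *Under Assumptions 1 and 2, after $T\ge1$ aggregations,*

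$$\mathbb E\|e^T\|^2\le\varepsilon_{\rm L}^T\Psi_2+\eta_{\rm L}^2GA_T+\frac{2\eta_{\rm L}\lambda^2}{\mu}\Big[B_T\Psi_1+\frac\mu LK_T\varphi_{\rm L}T\Big].\tag{10}$$

*In particular,*

$$\mathbb E\|e^T\|^2\le\varepsilon_{\rm L}^T\Psi_2+(1+\lambda^2)\eta_{\rm L}^2GA_T+\frac{(4\eta_{\rm L}^2+2\eta_{\rm L})\lambda^2}{\mu}\Big[B_T\Psi_1+K_T\varphi_{\rm L}T\Big].\tag{11}$$

*Proof:* Given in Appendix C.

Inequality (11) is exactly the bound of [1, Theorem 1]. Indeed, $A_T=(\varepsilon_{\rm L}^T-1)/(\varepsilon_{\rm L}-1)$, and summing over $j$ gives $(\varepsilon_{\rm G}-1)K_T=\varepsilon_{\rm G}B_{T-1}-A_{T-1}$. If $\varepsilon_{\rm L}\ne\varepsilon_{\rm G}$, then

$$B_T=\frac{\varepsilon_{\rm L}^T-\varepsilon_{\rm G}^T}{\varepsilon_{\rm L}-\varepsilon_{\rm G}},\qquad K_T=\frac1{\varepsilon_{\rm G}-1}\left(\frac{\varepsilon_{\rm L}^{T-1}-\varepsilon_{\rm G}^{T-1}}{\varepsilon_{\rm L}/\varepsilon_{\rm G}-1}-\frac{\varepsilon_{\rm L}^{T-1}-1}{\varepsilon_{\rm L}-1}\right).$$

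If $\varepsilon_{\rm L}=\varepsilon_{\rm G}$, then

$$B_T=T\varepsilon_{\rm L}^{T-1},\qquad K_T=\frac1{\varepsilon_{\rm L}-1}\left((T-1)\varepsilon_{\rm L}^{T-1}-\frac{\varepsilon_{\rm L}^{T-1}-1}{\varepsilon_{\rm L}-1}\right).$$

These are the two cases displayed in [1]. The sums also cover the parameter values at which a denominator vanishes.

The next statement is a by-product and is not needed for Theorem 1. It shows that Assumptions 2(a) and 2(b) need not be imposed when the PL rate is small.

**Corollary 1.** *Suppose that the first two items of Assumption 1 and Assumption 2(c) hold, and that $\eta_{\rm L}\le1/(aL+\lambda)$. Then (11) holds with $G$ replaced by $0$.*

*Proof:* Given in Appendix D.

### B. Comparison With the Original Proof

Table II shows which steps have been removed.

**TABLE II. Ingredients of the two proofs**

| Step | Proof in [1] | Present proof |
|---|---|---|
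| FL recursion | Loss inequality imported from [4], then gradient domination | One expanded square |
| PL inner product | Converted to differences of $F_n$, then of the personalized loss, then back to distances | Bounded directly by (4) |
| Squared PL direction | Expanded around $\omega^*$ into three terms | Bounded by $G$ as a whole |
| Cross terms with the FL error | Two | One |
| Summation | Carried out for each of two cases | Carried out once |

Removing the second cross term also closes a gap. Let $x$ and $y$ be the root-mean-square norms of $\nabla f_n(\varpi_n^t)$ and $r^t$. The third inequality of the main chain in [1, Appendix A] replaces $2\eta_{\rm L}^2\lambda xy$ by $\eta_{\rm L}^2\lambda^2(x^2+y^2)$. This is not an upper bound when $0<\lambda<1$ and $x=y>0$. By (6), our Lemma 2 implies the conclusion of [1, Lemma 1] for every $\lambda\in[0,2]$, so that conclusion stands.

## V. Examples and Discussion

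Each example below satisfies Assumption 1 and two parts of Assumption 2, yet violates (11). Throughout, take

$$N=d=1,\qquad F_1(x)=(x-2)^2,\qquad \eta_{\rm G}=\tfrac14,\qquad \omega^0=2.$$

All three optimal models equal $2$. Moreover, $\mu=L=2$, $M=\Psi_1=0$, $G=G_0^2$, and $\varepsilon_{\rm L}=1-\eta_{\rm L}$.

#### 1) Impact of the Gradient Bound

Let $C=\infty$, $\lambda=0$, $\eta_{\rm L}=1$, and $T=1$. Then $\varepsilon_{\rm L}=0$ and $e^1=-e^0$, so (11) reads $\Psi_2\le G_0^2$. Without Assumption 2(a), $G_0$ can be chosen independently of $\varpi_1^0$. The inequality then fails for a distant initial model.

#### 2) Impact of the PL Rate

Let $C=\infty$, $\lambda=0$, $\eta_{\rm L}=2$, $T=2$, and $e^0=1$. Choose $G_0$ to cover all iterates. Here $\varepsilon_{\rm L}=-1$, $A_2=0$, and $e^{t+1}=-3e^t$. Hence (11) reads $81\le1$.

#### 3) Impact of Clipping

Let $C=1$, $\lambda=1$, $\eta_{\rm L}=0.005$, $T=201$, $e^0=0$, and $G_0=3$. First take $\sigma_z=0$. Then $e^1=0$, and for $t\ge1$ we have $\omega^t=1$ and $e^{t+1}=0.99e^t-0.005$. All gradients of $F_1$ along the iterates have magnitude at most $2$. The final error satisfies

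$$|e^T|^2=\tfrac14(1-0.99^{200})^2>0.18,$$

whereas the right-hand side of (11) is at most $2\eta_{\rm L}G_0^2=0.09$.

The iterates are Lipschitz functions of the noise, so their second moments are continuous in $\sigma_z$. Both the gradient bound and the violation therefore persist for small $\sigma_z>0$.

## VI. Conclusion

The convergence bound of DP-Ditto follows from two recursions on squared distances and one summation. The main simplification is to remove the linear term from the personalized update direction before squaring. The argument gives smaller constants, is valid for every $\lambda\in[0,2]$, and allows clipping along the trajectory provided that it is inactive at the optimum.

## Appendix

### A. Proof of Lemma 1

Let $D=\nabla F_n(x)-\nabla F_n(y)$. Expand the square, apply (5), and then apply (4) using $\eta_{\rm G}L\le2$:

$$\|U_n(x)-U_n(y)\|^2\le\|x-y\|^2-\eta_{\rm G}(2-\eta_{\rm G}L)\langle D,x-y\rangle\le\varepsilon_{\rm G}\|x-y\|^2.\tag{12}$$

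Thus $\Phi=\frac1N\sum_nP\circ U_n$ is $\sqrt{\varepsilon_{\rm G}}$-Lipschitz. By Assumption 2(c), $\Phi(\omega^*)=\omega^*-\eta_{\rm G}\nabla F(\omega^*)=\omega^*$. Hence (2) gives

$$r^{t+1}=\Phi(\omega^t)-\Phi(\omega^*)+z^{t+1}/N.$$

The last term is centered and independent of $\omega^t$, and its mean-square norm is $d\sigma_z^2/N^2=2\varphi_{\rm L}T/L$. This proves (7). ∎

### B. Proof of Lemma 2

Write $\eta=\eta_{\rm L}$, $\theta=1-\eta\lambda$, and $R=G_0/\mu+M$, so that $\sqrt G=aG_0+\lambda R$.

Let $v=\varpi_n^*-u_n^*$. By (4) and (1), $a\mu\|v\|^2\le\lambda\langle\omega^*-u_n^*-v,\,v\rangle$. Thus $(a\mu+\lambda)\|v\|^2\le\lambda M\|v\|$, and so $\|v\|\le M$. Also, (4) gives $\|y-u_n^*\|\le\|\nabla F_n(y)\|/\mu$ for every $y$. The gradient bounds and the triangle inequality in $L^2$ yield

$$\mathbb E\|y-\varpi_n^*\|^2\le R^2\qquad\text{for }y\in\{\omega^t,\varpi_n^{t+1}\}.\tag{13}$$

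If $\eta\lambda>1$, then (13) gives $\mathbb E\|e^{t+1}\|^2\le R^2\le\eta^2G$, which implies (8). We may therefore assume $0\le\theta\le1$.

By (13), Assumption 2(a), and the same triangle inequality, the vector $h^t$ in (9) satisfies $\mathbb E\|h^t\|^2\le(aG_0+\lambda R)^2=G$. By (1),

$$h^t=a\big(\nabla F_n(\varpi_n^t)-\nabla F_n(\varpi_n^*)\big)-\lambda r^t.$$

Using (4) and $2\lambda\langle r^t,e^t\rangle\le\|e^t\|^2+\lambda^2\|r^t\|^2$, we get

$$-2\langle h^t,e^t\rangle\le-2a\mu\|e^t\|^2+2\lambda\langle r^t,e^t\rangle\le(1-a\mu)\|e^t\|^2+\lambda^2\|r^t\|^2.$$

Since $\theta+\eta(1-a\mu)=\varepsilon_{\rm L}$, squaring (9) gives

$$\begin{aligned}\|e^{t+1}\|^2&=\theta\big(\theta\|e^t\|^2-2\eta\langle h^t,e^t\rangle\big)+\eta^2\|h^t\|^2\\&\le\theta\big(\varepsilon_{\rm L}\|e^t\|^2+\eta\lambda^2\|r^t\|^2\big)+\eta^2\|h^t\|^2.\end{aligned}$$

The last bracket is nonnegative, so the factor $\theta$ can be replaced by $1$. Taking expectations proves (8). ∎

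### C. Proof of Theorem 1

By (6), $\|r^0\|^2\le2\Psi_1/\mu$. Since $\varepsilon_{\rm G},\varepsilon_{\rm L}\ge0$, the recursions (7) and (8) can be iterated:

$$\mathbb E\|r^t\|^2\le\frac2\mu\Big(\varepsilon_{\rm G}^t\Psi_1+\frac\mu L\varphi_{\rm L}T\sum_{j=0}^{t-1}\varepsilon_{\rm G}^j\Big),$$

$$\mathbb E\|e^T\|^2\le\varepsilon_{\rm L}^T\Psi_2+\sum_{i=0}^{T-1}\varepsilon_{\rm L}^i\Big(\eta_{\rm L}^2G+\eta_{\rm L}\lambda^2\,\mathbb E\|r^{T-1-i}\|^2\Big).$$

Substituting the first inequality into the second gives (10). All terms are nonnegative and $\mu\le L$, so (11) follows. ∎

### D. Proof of Corollary 1

Write $\eta=\eta_{\rm L}$ and $m=a\mu+\lambda$. The function $f_n$ is $m$-strongly convex and $(aL+\lambda)$-smooth, and $\nabla f_n(\varpi_n^*)=0$. Since $\eta(aL+\lambda)\le1$, the computation (12) applied to $f_n$ shows that $p=e^t-\eta\nabla f_n(\varpi_n^t)$ satisfies $\|p\|^2\le(1-\eta m)\|e^t\|^2$.

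By (3), $e^{t+1}=p+\eta\lambda r^t$. Since $0\le(1+\eta)(1-\eta m)\le\varepsilon_{\rm L}$, Young's inequality gives

$$\|e^{t+1}\|^2\le(1+\eta)\|p\|^2+(1+\eta^{-1})\eta^2\lambda^2\|r^t\|^2\le\varepsilon_{\rm L}\|e^t\|^2+(\eta+\eta^2)\lambda^2\|r^t\|^2.$$

The proof of Lemma 1 uses neither $G_0$ nor $M$. We can therefore repeat Appendix C with this recursion in place of (8). Because $2(\eta+\eta^2)\le4\eta^2+2\eta$, we obtain (11) with $G=0$. ∎

## References

[1] X. Zhao, Q. Cui, W. Li, W. Ni, E. Hossain, Q. Z. Sheng, X. Tao, and P. Zhang, "Convergence-privacy-fairness trade-off in personalized federated learning," arXiv:2506.14251, 2025.

[2] T. Li, S. Hu, A. Beirami, and V. Smith, "Ditto: Fair and robust federated learning through personalization," in *Proc. 38th Int. Conf. Mach. Learn.*, 2021, pp. 6357–6368.

[3] X. Zhao, Q. Cui, Z. Du *et al.*, "Enhancing convergence, privacy and fairness for wireless personalized federated learning: Quantization-assisted min-max fair scheduling," arXiv:2506.02422, 2025.

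[4] K. Wei, J. Li, M. Ding *et al.*, "Federated learning with differential privacy: Algorithms and performance analysis," *IEEE Trans. Inf. Forensics Security*, vol. 15, pp. 3454–3469, 2020.

[5] X. Zhang, X. Chen, M. Hong, Z. S. Wu, and J. Yi, "Understanding clipping for federated learning: Convergence and client-level differential privacy," in *Proc. 39th Int. Conf. Mach. Learn.*, 2022, arXiv:2106.13673.

[6] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Boston, MA, USA: Kluwer, 2004.

[7] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2011, arXiv:1109.2415.
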